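# A Short Proof of Mean-Square Stability for Diffusion Adaptation over Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Di Lorenzo's theorem on the mean-square stability of diffusion LMS over a Gaussian Markov random field (GMRF). We compare the network with a copy that misses the first sample. The triangle inequality then shows that the root-mean-square error has summable increments, and hence converges. The proof needs no variance relation, noise covariance, or separate recursion for the mean. It also shows that the step-size hypothesis of the theorem is redundant. The same estimate proves the stability of the thresholded strategies used for sparse estimation.

**Index Terms.** Diffusion LMS, adaptive networks, correlated noise, Gaussian Markov random fields, mean-square stability, coupling.

## I. Introduction

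We study a network of $N$ nodes that estimate a common vector $\theta_0\in\mathbb R^M$ from streaming linear measurements. In a diffusion strategy [2]–[4], each node alternates a gradient step with an average over its neighbors. Di Lorenzo [1] adapted these strategies to noise whose spatial correlation follows a GMRF. His main result, Theorem 2 of [1], gives convergence of the mean and of the mean-square error under two hypotheses: a bound on each step-size, and the stability of a matrix $F$ built from the moments of the regressors.

The proof in [1] uses the energy conservation method of [2], [3], as do [4, Theorem 6.7] and later work such as [5]. One cancels the cross terms between error and noise, obtains an exact recursion for a family of weighted variances, and solves it. The mean is treated separately with a block maximum norm. The theory of random coefficient autoregressions [6], [7] uses the dual recursion for the covariance matrix. A node-by-node argument appears in [8], where it gives boundedness under an explicit step-size restriction.

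A second approach treats such algorithms as iterated random maps [9]–[11]. It has been applied to stochastic gradient descent [12], linear stochastic approximation [13] and, recently, decentralized gradient descent [14]. Here one constructs a stationary distribution, by backward iteration or by contraction in a space of probability measures. In the sparse case, the regularization step has been treated as a bounded perturbation of the linear algorithm [1], [15], [16].

The first approach computes the steady state and the second constructs it. The stability theorem requires neither, since its mean-square assertion is only that a sequence of real numbers converges. This paper makes three contributions:

- (a) a direct proof of that convergence, which gives Theorem 2 of [1] without its step-size hypothesis;
- (b) a proof of Theorem 3 of [1], on sparse strategies, from the same estimate;
- (c) a one-line expression for the noise covariance in the steady-state formula.

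The underlying ideas are classical. The comparison with a delayed run is the Cauchy estimate behind backward iteration [9]–[11], which we apply to a single number instead of a distribution. Bounding errors through products of random matrices is standard in adaptive filtering [17]; see also [13]. That second-moment stability implies first-moment stability is familiar from jump linear systems [18].

Sections II and III describe the model and the algorithms. Section IV states the results for the linear strategies, and Section V those for the sparse ones. Section VI gives two examples and Section VII concludes. The whole proof of the main theorem is Appendix B.

## II. Gaussian Markov Random Fields

A zero-mean GMRF on $N$ nodes is a Gaussian vector with covariance $C\succ0$ whose precision matrix $B=C^{-1}=\{b_{l,m}\}$ vanishes at pairs of distinct nodes that are not adjacent in the dependency graph.

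Let $B_j$ be the symmetric matrix that keeps the entries $b_{l,m}$ with $\min(l,m)=j$ and is zero elsewhere. Then $B=\sum_jB_j$, and

$$\tfrac12\,y^TB_jy=\tfrac12\,b_{j,j}y_j^2+\sum_{l>j}b_{j,l}\,y_jy_l. \tag{1}$$

This form involves only node $j$ and its neighbors in the dependency graph.

## III. Diffusion Adaptation over Gaussian Markov Random Fields

At time $k\ge1$ the network observes

$$x_k=U_k\theta_0+v_k. \tag{2}$$

Row $i$ of the $N\times M$ matrix $U_k$ is the regressor $u_{i,k}^T$ of node $i$, and $v_k$ is the noise field. By (1), the local potentials of [1, eq. (15)] are

$$V_{j,k}(\theta)=\tfrac12(x_k-U_k\theta)^TB_j(x_k-U_k\theta). \tag{3}$$

Let $Q=\{q_{j,i}\}$ and $W=\{w_{j,i}\}$ be nonnegative matrices supported on the communication graph, with $Q\mathbf 1=\mathbf 1$ and $W^T\mathbf 1=\mathbf 1$. As in [1], no column of $Q$ is zero. Node $i$ takes a gradient step on $\sum_jq_{j,i}V_{j,k}$ with step-size $\mu_i>0$. Setting $L_i=\sum_jq_{j,i}B_j$, we obtain the algorithm in Table 1.

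**Table 1: GMRF diffusion LMS.** From initial estimates $\theta_{i,0}$, every node computes at each time $k\ge1$:

$$\begin{aligned}
\chi_{i,k}&=\textstyle\sum_j[P_1]_{j,i}\,\theta_{j,k-1} &&\text{(combination)}\\
\psi_{i,k}&=\chi_{i,k}+\mu_iU_k^TL_i(x_k-U_k\chi_{i,k}) &&\text{(adaptation)}\\
\theta_{i,k}&=\textstyle\sum_j[P_2]_{j,i}\,\psi_{j,k} &&\text{(combination)}
\end{aligned} \tag{4}$$

The choice $(P_1,P_2)=(I,W)$ gives the adapt-then-combine (ATC) strategy of [1]. The choice $(W,I)$ gives the combine-then-adapt (CTA) strategy.

## IV. Mean-Square Performance Analysis

Let $e_k=\operatorname{col}\{\theta_0-\theta_{i,k}\}_{i=1}^N$ be the network error. Put $\hat P_1=P_1\otimes I_M$, $\hat P_2=P_2\otimes I_M$, $\mathcal M=\operatorname{diag}\{\mu_iI_M\}$, and

$$D_{i,k}=U_k^TL_iU_k,\qquad D_k=\operatorname{diag}\{D_{i,k}\},\qquad g_k=\operatorname{col}\{U_k^TL_iv_k\}. \tag{5}$$

Substituting (2) in (4) gives

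$$e_k=H_ke_{k-1}+\eta_k, \tag{6}$$

where

$$H_k=\hat P_2^T(I-\mathcal MD_k)\hat P_1^T,\qquad \eta_k=-\hat P_2^T\mathcal Mg_k. \tag{7}$$

Write $\Phi_{k,j}=H_k\cdots H_{j+1}$, with $\Phi_{k,k}=I$. If two runs of the algorithm differ by $z$ at time $j$ and then receive the same data, they differ by $\Phi_{k,j}z$ at time $k$. We use the notation $\|z\|_\Sigma^2=z^T\Sigma z$ and $\|z\|_{L^2}=(\mathbb E\|z\|^2)^{1/2}$.

**Assumption 1 (Data).** *The matrices $U_k$ are independent over time, and their moments up to order four are finite and do not depend on $k$. The noise is zero-mean and wide-sense stationary, with covariance $C$. The regressor sequence, the noise sequence and $e_0$ are mutually independent, and $\|e_0\|_{L^2}<\infty$.*

This spells out the stationary, independent-regressor setting of [1]. The moment conditions are implicit there in the definition of the constant matrix

$$F=\mathbb E\,[H_k^T\otimes H_k^T]. \tag{8}$$

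Expanding (8) by means of (7) gives exactly [1, eq. (42)]. We call $F$ *stable* if its spectral radius satisfies $\rho(F)<1$.

The analysis in [1] also uses the following condition, which our Theorems 2 and 3 do not need.

**Assumption 2 (Spatial independence).** *The rows of $U_k$ are independent and zero-mean, with $R_i=\mathbb E\,u_{i,k}u_{i,k}^T\succ0$.*

Under Assumption 2, every constant $N\times N$ matrix $X$ satisfies

$$\mathbb E\,[U_k^TXU_k]=\sum_mX_{m,m}R_m. \tag{9}$$

### A. Convergence in the Mean

By (9), $\bar D_i:=\mathbb ED_{i,k}=\sum_jq_{j,i}b_{j,j}R_j\succ0$. We include Theorem 1 of [1], with its usual proof, for completeness. No later proof depends on it.

**Theorem 1 (Stability in the mean).** *Under Assumptions 1 and 2, $\mathbb Ee_k\to0$ provided that*

$$0<\mu_i<2/\lambda_{\max}(\bar D_i),\qquad i=1,\dots,N. \tag{10}$$

*Proof.* See Appendix A. ∎

### B. Convergence in Mean-Square

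Theorem 2 of [1] assumes both (10) and the stability of $F$. The second hypothesis alone suffices.

**Theorem 2 (Mean-square stability).** *Let Assumption 1 hold and let $F$ be stable. Then the strategies (4), in particular ATC and CTA, are mean-square stable: $\mathbb Ee_k\to0$, and $\mathbb E\|e_k\|_\Sigma^2$ converges for every $\Sigma\succeq0$ to a finite limit that does not depend on the initial estimates.*

*Proof.* See Appendix B. ∎

**Remark 1.** In [1], the stability of $F$ for small step-sizes is argued from an approximation of $F$. The convexity argument of [8] gives a rigorous sufficient condition:

$$\mu_i\,\mathbb E[D_{i,k}^2]\prec2\,\mathbb ED_{i,k},\qquad i=1,\dots,N. \tag{11}$$

Indeed, (11) says that $\alpha:=\max_i\lambda_{\max}\big(\mathbb E[(I-\mu_iD_{i,k})^2]\big)<1$. For a block vector $z$ independent of $U_k$, consider $\max_i\mathbb E\|z_i\|^2$. The two averaging factors of $H_k$ do not increase this quantity, by convexity, and the middle factor multiplies it by at most $\alpha$. Hence every entry of $\Phi_{k,0}$ tends to zero in $L^2$. By the Cauchy–Schwarz inequality, $(F^T)^k=\mathbb E[\Phi_{k,0}\otimes\Phi_{k,0}]\to0$, so $F$ is stable. Under Assumption 2, (11) holds for all sufficiently small step-sizes.

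### C. Mean-Square Performance

The noise covariance matters only if one wants the value of the limit. Add Assumption 2 to the hypotheses of Theorem 2. By (5) and (9), the blocks of $G=\mathbb E\,g_kg_k^T$ are

$$G_{i,l}=\sum_m[L_iCL_l]_{m,m}\,R_m. \tag{12}$$

This replaces the multinomial expansion and case analysis of [1, eqs. (35)–(40)].

The rest of the evaluation is classical. Put $r=\mathbb E[\eta_k\otimes\eta_k]=\operatorname{vec}(\hat P_2^T\mathcal MG\mathcal M\hat P_2)$. By Theorem 2 we may take $e_0=0$, so that $e_k=\sum_{j=1}^k\Phi_{k,j}\eta_j$. For $j<l$, the product of terms $j$ and $l$ is linear in $U_j$, which has mean zero and is independent of all the other variables. The terms are therefore uncorrelated, and $\mathbb E[e_k\otimes e_k]=\sum_{n=0}^{k-1}(F^T)^nr$. Hence

$$\lim_{k\to\infty}\mathbb E\|e_k\|_\Sigma^2=r^T(I-F)^{-1}\operatorname{vec}(\Sigma). \tag{13}$$

Taking for $\Sigma$ the projection on block $i$, or $I/N$, recovers the node and network mean-square deviations of [1].

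## V. Sparse Diffusion Adaptation over Gaussian Markov Random Fields

The sparse strategies of [1] insert a scalar thresholding function $T$, applied entrywise, into ATC. It acts after the combination (ACS) or before it (ASC), so the last line of (4) becomes, respectively,

$$\theta_{i,k}=T\Big(\sum_jw_{j,i}\psi_{j,k}\Big)\qquad\text{or}\qquad\theta_{i,k}=\sum_jw_{j,i}T(\psi_{j,k}). \tag{14}$$

We require only that $T$ be measurable and satisfy

$$|T(x)-x|\le\delta\qquad\text{for all }x\in\mathbb R. \tag{15}$$

The four functions of [1], with parameters $\gamma,\varepsilon,\beta>0$, all qualify.

- *Soft thresholding:* $T(x)=\operatorname{sign}(x)\max\{|x|-\gamma,0\}$. Here $\delta=\gamma$.
- *Reweighted $\ell_1$:* $T(x)=x-\gamma\operatorname{sign}(x)$ if $|x|>\gamma\max\{1,1/(\varepsilon+|x|)\}$, and $T(x)=0$ otherwise. In the second case $|x|\le\gamma$ or $x^2\le\gamma$, so $\delta=\max\{\gamma,\sqrt\gamma\}$ works.
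- *Garrote:* $T(x)=x-\gamma^2/x$ if $|x|>\gamma$, and $T(x)=0$ otherwise. Here $\delta=\gamma$.
- *Approximate $\ell_0$,* with $\gamma\beta^2<1$: $T(x)=0$ for $|x|\le\gamma\beta$, $T(x)=x$ for $|x|\ge1/\beta$, and $T$ interpolates linearly in between. Here $\delta=\gamma\beta$.

For these nonlinear strategies, stability in [1, Theorem 3 and Appendix C] means that the mean and the mean-square error remain bounded. We use the same meaning.

**Theorem 3 (Mean-square stability of the sparse strategies).** *Let Assumption 1 and (15) hold, and let the matrix $F$ of the ATC strategy be stable. Let $e_k^{\rm s}$ be the error of ACS or ASC, and $e_k$ the error of ATC with the same data and initial estimates. Then*

$$\sup_k\|e_k^{\rm s}-e_k\|_{L^2}\le K\delta, \tag{16}$$

*where $K<\infty$ does not depend on $T$, on the noise sequence, or on the initial estimates. In particular, $\mathbb Ee_k^{\rm s}$ and $\mathbb E\|e_k^{\rm s}\|^2$ are bounded.*

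*Proof.* See Appendix C. ∎

**Remark 2.** The proof in [1, Appendix C] expands a square and meets a cross term between the error and the thresholding perturbation. It bounds this term using the boundedness of the mean error. That step needs more justification, because the two factors are correlated. No cross term arises in our proof.

## VI. Examples

Two exact computations show that Theorem 2 is strictly more general than its counterpart in [1].

*Example 1 (Large step-sizes).* Consider ATC with $N=2$, $M=1$, $Q=I$ and $W=\frac12\mathbf 1\mathbf 1^T$. Let $b_{1,1}=b_{2,2}=1$ and $b_{1,2}=-\frac12$, and let the regressors be independent uniform signs. Then $D_{1,k}=1-u_{1,k}u_{2,k}$ and $D_{2,k}=1$. The range of $H_k$ lies in the span of $\mathbf 1$, and

$$H_k\mathbf 1=h_k\mathbf 1,\qquad h_k=1-\tfrac12(\mu_1+\mu_2)+\tfrac12\mu_1u_{1,k}u_{2,k}.$$

Thus $\rho(F)=\mathbb Eh_k^2$. For $(\mu_1,\mu_2)=(\frac12,\frac52)$ this equals $5/16$. The network is stable, although (10) would require $\mu_2<2$.

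*Example 2 (Failure of the variance relation).* Take $N=M=1$, $B=1$, $U_k=1$ and $\mu_1=\frac12$, with $\mathbb Ev_kv_l=2^{-|k-l|}$. Assumption 1 holds, Assumption 2 does not, and $F=\frac14$. Theorem 2 applies. Since $e_k=\frac12e_{k-1}-\frac12v_k$, the limit is

$$\lim_k\mathbb Ee_k^2=\tfrac14\sum_{m,n\ge0}2^{-m-n-|m-n|}=\tfrac59.$$

The variance relation would read $\mathbb Ee_k^2=\frac14\mathbb Ee_{k-1}^2+\frac14$ and give $\frac13$. Our proof therefore also covers cases in which that relation is false.

## VII. Conclusions

Stability of $F$ means that the network forgets a perturbation at a geometric rate in $L^2$. The stability results follow by applying this fact to three perturbations: the initial error, the first sample, and the thresholding. Neither Gaussianity nor connectivity is used. As in [1], the regressors are independent over time, and for the sparse strategies we prove boundedness of the mean-square error, not its convergence.

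## Appendix A: Proof of Theorem 1

Since $H_k$ is independent of $e_{k-1}$ and $\mathbb E\eta_k=0$, we have $\mathbb Ee_k=(\mathbb EH_k)\,\mathbb Ee_{k-1}$. Consider the largest Euclidean norm among the $N$ blocks of a vector. The averaging factors of $\mathbb EH_k$ do not increase it. The middle factor multiplies it by at most $\max_i\|I-\mu_i\bar D_i\|$, which is less than one by (10) and $\bar D_i\succ0$. Hence $\mathbb Ee_k\to0$. ∎

## Appendix B: Proof of Theorem 2

The matrices $H_k$ are independent, so

$$\mathbb E\,[\Phi_{k,j}\otimes\Phi_{k,j}]=(F^T)^{k-j}.$$

The left side lists, among its entries, the mean square of every entry of $\Phi_{k,j}$. The right side decays geometrically because $F$ is stable. Hence there are $c<\infty$ and $0<\lambda<1$ with $\mathbb E\|\Phi_{k,j}\|^2\le c^2\lambda^{2(k-j)}$, and so

$$\|\Phi_{k,j}z\|_{L^2}\le c\,\lambda^{k-j}\|z\|_{L^2}\qquad\text{for every }z\text{ independent of }\Phi_{k,j}. \tag{17}$$

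*Start at the true parameter.* Replacing $e_0$ by $0$ changes $e_k$ by $\Phi_{k,0}e_0$, which tends to zero in $L^2$ by (17). We may therefore assume $e_0=0$. Then $e_k$ is linear in the noise, with coefficients that depend only on the regressors, so $\mathbb Ee_k=0$.

*Skip the first sample.* Let a second run start one step late, with $e_1'=0$, and follow (6) with the same data from time $2$ on. Then

$$e_{k+1}-e_{k+1}'=\Phi_{k+1,1}\,e_1.$$

The formula for $e_{k+1}'$ is the formula for $e_k$ with every time index advanced by one. It is linear in the noise and of degree at most two in each regressor matrix. By Assumption 1, $e_{k+1}'$ and $e_k$ therefore have the same finite second moments.

Put $a_k=\|\Sigma^{1/2}e_k\|_{L^2}=\|\Sigma^{1/2}e_{k+1}'\|_{L^2}$. Since $e_1$ depends only on $U_1$ and $v_1$, the triangle inequality and (17) give

$$|a_{k+1}-a_k|\le\|\Sigma^{1/2}\Phi_{k+1,1}e_1\|_{L^2}\le c\,\lambda^k\,\|\Sigma^{1/2}\|\,\|e_1\|_{L^2}.$$

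The increments are summable, so $a_k$ converges, and so does $a_k^2=\mathbb E\|e_k\|_\Sigma^2$. ∎

## Appendix C: Proof of Theorem 3

By (15) and $\sum_jw_{j,i}=1$, either expression in (14) differs from $\sum_jw_{j,i}\psi_{j,k}$ by at most $\delta$ in each entry. Thus

$$e_k^{\rm s}=H_ke_{k-1}^{\rm s}+\eta_k+d_k,\qquad\|d_k\|\le\delta\sqrt{NM}.$$

Subtracting (6) gives $e_k^{\rm s}-e_k=\sum_{j=1}^k\Phi_{k,j}d_j$. Each $d_j$ is a function of $e_0$ and the data up to time $j$, so it is independent of $\Phi_{k,j}$. By (17),

$$\|e_k^{\rm s}-e_k\|_{L^2}\le\sum_{j=1}^kc\,\lambda^{k-j}\,\delta\sqrt{NM}\le\frac{c\sqrt{NM}}{1-\lambda}\,\delta.$$

This is (16). Theorem 2 bounds $\|e_k\|_{L^2}$, so $\|e_k^{\rm s}\|_{L^2}$ is bounded. Finally, $\|\mathbb Ee_k^{\rm s}\|\le\|e_k^{\rm s}\|_{L^2}$. ∎
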